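# Inapproximability of Optimal Repurchasing Contracts When Shortfall Is Charged on Realized Supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider of computing resources can buy back idle capacity by offering one contract to independent clients with private valuations and capacities. It pays a penalty for every unit by which it misses a supply target. Deng, Zheng, Sheng and Qin optimize such contracts after replacing the realized supply by its mean and imposing a resource greedy condition. We study how far their solution can be improved when the penalty is charged on the realized supply, measuring a contract by its gain over no trade.

With $K$ possible valuations, the optimal gain is NP-hard to approximate within $K^{1-\varepsilon}$ for every $\varepsilon>0$. The hard instances have non-identical clients and exponentially small margins and probabilities. If no capacity exceeds the target, this bound is nearly tight for contracts that are monotone in capacity: with $n$ clients, a polynomial-time algorithm achieves ratio $O(K\log n)$. If moreover all prices are integers, and the rental price and the unit penalty sum to $\kappa$, the best resource greedy contract loses a worst-case factor of $(2+o(1))\ln\kappa$. This factor is tight against both the optimal contract and the first-best gain.

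## 1 Introduction

Leased computing resources are often left idle while new clients wait for them. Deng et al. [4] propose that the provider repurchase them through a contract. The provider broadcasts a menu of quantities and payments, and each client picks an item that fits her idle capacity. The provider must honor every pick. It rents out what it collects and pays a penalty if the total is below a target.

The solution in [4] rests on two simplifications. The first evaluates the penalty at the expected supply, although the provider's utility is defined by the realized supply. The second restricts attention to resource greedy contracts, in which a client returns everything she has, up to a limit that depends only on her valuation. Both change the problem (Examples 1 and 2). It is therefore natural to ask how much the provider can gain by removing them, and whether that gain can be found efficiently.

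Our main result is that it cannot, unless P = NP. We measure a contract by its gain over no trade and prove three theorems for the realized penalty.

- **Inapproximability (Theorem 1).** With $K$ valuations and numbers written in binary, it is NP-hard to approximate the optimal gain within $K^{1-\varepsilon}$. This remains true for contracts that are monotone in capacity, with no capacity above the target and polynomially many clients in $K$.
- **A nearly matching algorithm (Theorem 2).** If no capacity exceeds the target, a single item or a capped flat price is an $O(K\log n)$-approximation to the best monotone contract. It can be found in polynomial time.
- **The price of resource greediness (Theorem 3).** Suppose also that prices are integers, and let $\kappa$ be the rental price plus the unit penalty. The optimal contract can beat every resource greedy contract by a factor $(2-o(1))\ln\kappa$. Even a provider who knows all types cannot beat the best one by more than $(2+o(1))\ln\kappa$.

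The reduction uses the feature that distinguishes this model: a client can take any item that fits her capacity. Lowering the quantity of an item admits new clients, while raising it increases the amount bought from those who remain. The exact quantity can therefore encode a choice. The chance of buying more than the target then tests whether the choices made in different items are consistent.

## 2 Related Works

*Screening with Private Capacities.* Iyengar and Kumar [9] and Malakhov and Vohra [10] derive optimal auctions for capacitated agents under regularity conditions. Fiat et al. [8] solve the FedEx problem, whose incentive constraints are also one-sided. Devanur et al. [5] compute optimal multi-unit prices under decreasing marginal revenue. Chawla et al. [2] show that pricing ordered items is strongly NP-hard but has an approximation scheme, and is polynomial in the FedEx case. These models have no penalty on the total of several independent responses to one menu.

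*Simultaneous Offers.* The closest objective is that of Epstein and Ma [6]. A firm sends simultaneous offers to chosen candidates and pays a linear penalty for excess acceptances. They analyze value-ordered policies and remark that they know of no hardness result for their problem. Cominetti et al. [3] study a related selection problem. In both works the designer picks the recipients and the offers have unit size. Here quantities are divisible and clients select their own items. We know of no published inapproximability result for the problem of [4].

*Techniques.* Lemma 1 is the standard argument of Myerson [12]. Lemma 2 applies Zuckerman's gap amplification [14] to Feige's bounded-occurrence formulas [7]. Manurangsi [11] proves hardness of covering many hyperedges with few vertices under the Small Set Expansion Hypothesis. We need only P ≠ NP because a contract lets us count a group of alternative hyperedges once. Exponentially increasing unit prices come from online routing and knapsack [1, 13], and we use them to bound overbuying when there is no rationing. The equal-revenue distributions in our constructions are standard.

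## 3 Preliminaries

This section recalls the model of [4] and fixes the objective.

### 3.1 The Repurchasing Problem

There are $n$ clients. Client $i$ has a private type $\gamma_i=(v_i,c_i)\in V\times C$, drawn independently from a known distribution $\Delta_i$. The sets of valuations $V=\{v^1<\dots<v^K\}$ and capacities $C=\{c^1<\dots<c^L\}$ are nonnegative. A client with capacity $0$ has nothing idle.

If the provider collects $X$ units and pays $P$ in total, its utility is
$$U_P=\alpha X-P-M(D-X)^+ .$$
Here $\alpha\ge0$ is the rental price, $M\ge0$ the unit penalty and $D>0$ the target. In computational statements, all numbers are rationals written in binary.

### 3.2 Contract

**Definition 1 (Admissible Contract).** A contract gives each type $\gamma=(v,c)$ a quantity $x(\gamma)\ge0$ and a payment $p(\gamma)\ge 0$. It is *admissible* if it satisfies the following for every $\gamma$:

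- resource feasibility: $x(\gamma)\le c$;
- individual rationality (IR): $p(\gamma)-vx(\gamma)\ge0$;
- incentive compatibility (IC): $p(\gamma)-vx(\gamma)\ge p(\gamma')-vx(\gamma')$ whenever $x(\gamma')\le c$.

**Definition 2 (Monotone and Resource Greedy).** An admissible contract is *monotone* if $x(v,c)$ is nondecreasing in $c$. A monotone contract is *resource greedy* if $x(v,c')>x(v,c)$ implies $x(v,c)=c$. Equivalently, $x(v,c)=\min\{c,y(v)\}$ with $y(v)=x(v,c^L)$.

Any finite menu containing the null item defines a monotone contract. Each type takes a best item within her capacity, and ties go to the larger quantity. We use this convention whenever we specify a menu.

**Example 1.** Let $V=C=\{1,2\}$, and offer one unit for payment $1$ and two units for payment $4$. Type $(2,1)$ returns nothing and type $(2,2)$ returns two units. The contract is monotone but not resource greedy. So IC does not imply resource greediness, contrary to the "only if" part of [4, Lemma 1].

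### 3.3 Problem Formulation

No trade gives utility $-MD$, so we define the *gain* of a contract as $G=\mathbb E[U_P]+MD$.

Call $\theta=\alpha+M-v$ the *margin* of a type, and $t=(\alpha+M)x-p$ the *fee* of an item. From now on we write types as $(\theta,c)$ and items as $(x,t)$. A client's utility is $\theta x-t$, so IR reads $t\le\theta x$. With $X=\sum_i x(\gamma_i)$,
$$G=\sum_i\mathbb E\,t(\gamma_i)-M\,\mathbb E(X-D)^+ . \tag{1}$$
We call the first term the *revenue* and the second the *overflow cost*.

The program in [4] replaces $\mathbb E(X-D)^+$ by $(\mathbb EX-D)^+$. By Jensen's inequality this gives only an upper bound on the gain.

**Example 2.** Let $\alpha=D=1$, $M=8$ and $V=\{8\}$, so that the margin is $1$. Two clients each have capacity $1$ or $0$ with equal probability. The program of [4] buys all idle capacity and predicts gain $1$. The true gain is $1-8/4=-1$. Buying half a unit from each available client gains $1/2$.

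Let $\mathrm{GR}$, $\mathrm{MON}$ and $\mathrm{OPT}$ be the suprema of (1) over resource greedy, monotone and admissible contracts. The *first-best* gain is
$$\mathrm{FB}=\mathbb E\max_{0\le x_i\le c_i}\Big[\sum_i\theta_ix_i-M\Big(\sum_ix_i-D\Big)^+\Big].$$
Then $0\le\mathrm{GR}\le\mathrm{MON}\le\mathrm{OPT}\le\mathrm{FB}$. The first-best gain also bounds the gain of every individually rational auction.

## 4 Limits of Contract Design for Repurchasing Computing Resources

### 4.1 Properties of Admissible Contracts

**Lemma 1.** Every admissible contract has the following properties.

(P1) If $\theta'>\theta$ and $x(\theta,c)\le c'$, then $x(\theta',c')\ge x(\theta,c)$.

(P2) Suppose types with margins $0<\theta_1<\dots<\theta_r$ receive items $(x_j,t_j)$, and each of these items fits each of these types. Then $x_1\le\dots\le x_r$, and with $x_0=0$,
$$t_j\le\sum_{i\le j}\theta_i(x_i-x_{i-1}).$$
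Hence $\sum_jw_jt_j\le x_r\max_j\theta_j\sum_{i\ge j}w_i$ for all weights $w_j\ge0$.

The proof is in Appendix A.

### 4.2 Inapproximability of the Optimal Contract

**Theorem 1 (Inapproximability).** Fix $\varepsilon>0$. It is NP-hard to approximate either $\mathrm{OPT}$ or $\mathrm{MON}$ within a factor $K^{1-\varepsilon}$. Unless P = NP, no polynomial-time algorithm always outputs an admissible contract of gain at least $\mathrm{MON}/K^{1-\varepsilon}$. Both statements hold for instances with $\alpha=M=1/2$, $c^L\le D$ and $n\le K^{O_\varepsilon(1)}$.

The proof needs three lemmas. The first supplies a hard combinatorial problem. A *test system* consists of a set $Z$ of size $2N$ and subsets $S_{j,a}\subseteq Z$ for $j\in[R]$ and $a\in[m]$. A set $\Lambda\subseteq Z$ *passes* test $j$ if it contains $S_{j,a}$ for some $a$.

**Lemma 2 (Hard Test Systems).** For every $\delta\in(0,1)$, it is NP-hard to distinguish the following cases.

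- *Yes:* some $\Lambda$ with $|\Lambda|\le N$ passes all $R$ tests.
- *No:* every $\Lambda$ with $|\Lambda|\le N$ passes at most $R^\delta$ tests.

One may assume that $R$ exceeds any given constant and that $N,m\le R^{O_\delta(1)}$.

The proof is in Appendix B.

**Construction.** Given a test system with $R\ge2$, set $\alpha=M=1/2$ and
$$Q=Rm,\qquad h=4Q+4,\qquad D=2Q(N+1)h,\qquad n=2Nh+D/Q+2,$$
$$\rho=2^{R+2}nQ(Q+1)^n,\qquad B=D-Nh-2Q,\qquad u=\rho^{2-B}.$$
The margins are $\theta_j=2^{R+1-j}u$ for $j=0,\dots,R$, so $K=R+1$. Since $B\ge3$, they lie in $(0,1/2]$.

The integers $s=Q,\dots,2Q-1$ are called *slots*. Slot $s=Q+(j-1)m+(a-1)$ carries the set $S_s=S_{j,a}$. A quantity *lies in* slot $s$ if it belongs to $(s,s+1]$. For $j\in[R]$, *block* $j$ is the interval $(Q+(j-1)m,\,Q+jm]$, which consists of the slots of test $j$. Block $0$ is $[0,Q]$.

There are three kinds of clients.

- One *main client* has type $(\theta_j,Q+jm)$ with probability $2^{j-R-1}$, for each $j\in[R]$. For each $j$, margin times probability equals $u$.
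- Each $z\in Z$ has $h$ *monitors*. For each slot $s$, a monitor of $z$ has type $(\theta_0,s+1)$ with probability $\rho^{1-s}$ if $z\in S_s$, and $\rho^{-s}$ otherwise.
- There are $D/Q+1$ *fillers*. For each slot $s$, a filler has type $(\theta_0,s+1)$ with probability $\rho^{-s}$.

With the remaining probability, each client has type $(\theta_0,0)$. All numbers have polynomially many bits, and all capacities are at most $2Q\le D$.

Almost all revenue comes from the main client, and collecting it requires items in many blocks. For the other clients, each extra unit of supply costs a factor $\rho$ in probability. The exception is that an item in slot $s$ saves one such factor for each monitor of an element of $S_s$. The probability of overflow thus measures the size of the union of the chosen sets.

**Lemma 3 (Completeness).** If some $\Lambda$ with $|\Lambda|\le N$ passes all tests, then $\mathrm{MON}\ge(R-1)Qu$.

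*Proof.* For each $j$, choose a slot $s_j$ of block $j$ with $S_{s_j}\subseteq\Lambda$. Offer the items $(x_j,\theta_jx_j)$, where $x_j=s_j+1/(2n)$.

Consider type $j$ of the main client. Items of later blocks exceed her capacity, and items of earlier blocks give her negative utility. She therefore takes item $j$. All fees are nonnegative, so the revenue is at least $RQu$.

Now fix a type profile with $X>D$, and let $\sigma_i$ be the integer part of client $i$'s quantity. Then $\sum_i\sigma_i>D-1/2$, so $\sum_i\sigma_i\ge D$. The main client contributes at most $2Q$ to this sum.

A monitor or filler of type $(\theta_0,s+1)$ has $\sigma_i\le s$. The probability of her type is therefore at most $\rho^{-\sigma_i}$, unless she monitors some $z\in S_s$ and $\sigma_i=s$. In that case $s$ is a chosen slot, so $z\in\Lambda$, and the probability is $\rho^{1-\sigma_i}$. At most $Nh$ clients are exceptions of this kind. The bound $\rho^{-\sigma_i}$ also holds for a client of capacity $0$. Hence the profile has probability at most
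$$\rho^{-(D-2Q)+Nh}=\rho^{-B}.$$

There are at most $(Q+1)^n$ profiles, and always $X\le2Qn$. The overflow cost is thus at most $2Qn(Q+1)^n\rho^{-B}\le\rho^{1-B}\le u$. ∎

Given an admissible contract, call a slot *used* if the quantity of one of the main client's types lies in it. Let $\Lambda(x)$ be the union of the sets $S_s$ over used slots. Let $b(x)$ be the number of blocks $j\ge1$ with a used slot. Then $\Lambda(x)$ passes at least $b(x)$ tests.

**Lemma 4 (Soundness).** Every admissible contract with $G\ge0$ satisfies $|\Lambda(x)|\le N$ and $G\le(4b(x)+5)Qu$.

*Proof.* We first bound the revenue. Types of capacity $0$ pay no positive fee. Group the main client's other $R$ types by the block that contains their quantity.

A type whose quantity is in block $j\ge 0$ has capacity at least $Q+jm$, so every item of her group fits her. Also, $\theta_j\sum_{i\le j}2^{i-R-1}\le2u$ for every $j\in[R]$. By (P2), each group yields at most $2Q\cdot2u$. There are at most $b(x)+1$ groups.

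By IR, the other clients together yield at most $n\cdot Q\rho^{1-Q}\cdot2Q\theta_0\le Qu$. The revenue is therefore at most
$$(4b(x)+5)Qu\le9RQu .$$

Suppose now that $|\Lambda(x)|\ge N+1$. Pick $N+1$ of its elements, and for each picked $z$ choose a used slot $s(z)$ with $z\in S_{s(z)}$. Fix also a used slot $s^*$. By (P1), type $(\theta_0,s+1)$ supplies more than $s$ whenever slot $s$ is used.

Consider the following event.

- Every monitor of every picked $z$ has type $(\theta_0,s(z)+1)$.
- The first $f$ fillers have type $(\theta_0,s^*+1)$, where $f$ is the least number for which the slots of all these clients sum to at least $D+1$.

The monitors' slots sum to at most $D$, and each filler adds between $Q$ and $2Q$. So $f\le D/Q+1$, and the total is at most $D+2Q$. The event has probability at least
$$\rho^{-(D+2Q)+(N+1)h}=\rho^{4-B}=\rho^2u .$$
On this event $X-D\ge1$. The overflow cost is then at least $\rho^2u/2>9RQu$, which contradicts $G\ge0$. ∎

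*Proof of Theorem 1.* We may assume $\varepsilon<1$. Apply Lemma 2 with $\delta=\varepsilon/2$. In the Yes case, Lemma 3 gives $\mathrm{MON}\ge(R-1)Qu$. In the No case, Lemma 4 gives $\mathrm{OPT}\le(4R^\delta+5)Qu$. For large $R$, the ratio of these bounds exceeds $K^{1-\varepsilon}$. This proves the first statement.

Suppose an algorithm outputs a contract of gain at least $\mathrm{MON}/K^{1-\varepsilon}$. In the Yes case, Lemma 4 forces $|\Lambda(x)|\le N$ and $b(x)>R^\delta$. In the No case no contract satisfies both conditions. They can be checked in polynomial time without evaluating the gain, which proves the second statement. ∎

### 4.3 A Nearly Matching Algorithm

We use two families of monotone contracts, each indexed by a positive margin $\theta$ of the instance.

- In the *capped flat contract*, every type of margin at least $\theta$ supplies $\min\{c,D/n\}$ at a fee of $\theta$ per unit. There is no overflow.
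- A *one-item contract* is specified by $c^*\in C$ and $0<y\le c^*$, and offers the item $(y,\theta y)$. The types that take it are those in
$$U=\{(\theta',c):\theta'>\theta,\ c\ge y\}\cup\{(\theta,c):c\ge c^*\}.$$

Let $A$ be the supremum of the gains of these contracts and of no trade.

**Theorem 2 (Approximation of Monotone Contracts).** If $c^L\le D$, then $\mathrm{MON}\le K(2\lceil\log_2n\rceil+1)A$. A monotone contract of gain at least $A/2$ can be computed in polynomial time.

The difficulty is that the gain is a difference of two terms, so keeping a $1/K$ share of the revenue is not enough. The next lemma shows that extra supply never costs less per unit than the average cost of a one-item allocation.

Write $\phi(X)=M(X-D)^+$. For a map $z$ from types to nonnegative quantities, let
$$\operatorname{vol}(z)=\sum_i\mathbb E\,z(\gamma_i),\qquad \operatorname{cost}(z)=\mathbb E\,\phi\Big(\sum_iz(\gamma_i)\Big).$$

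**Lemma 5 (Marginal Cost Dominates Average Cost).** Let $z=y\mathbf 1_S$ for a set $S$ of types, with $\operatorname{vol}(z)>0$. Let $d\ge0$ take only the values $0$ and $y$ outside $S$. Then
$$\operatorname{cost}(z+d)-\operatorname{cost}(z)\ge\frac{\operatorname{cost}(z)}{\operatorname{vol}(z)}\operatorname{vol}(d).$$

The proof is in Appendix C.

*Proof of Theorem 2.* Fix a monotone contract. By IR, we may replace each fee by $\theta x$ in an upper bound on the gain.

Types with nonpositive margin contribute no positive revenue. For each positive margin, the types with $x\le D/n$ contribute at most the gain of a capped flat contract, for a total of at most $KA$. Remove all these types from the allocation, which can only lower the overflow cost.

**Step 1: Order the remaining types.** Group them by margin and by the range $(2^{-j}D,2^{1-j}D]$ that contains their quantity. There are at most $K\lceil\log_2n\rceil$ groups. Insert the groups one at a time, larger ranges first, and larger margins first within a range. It suffices to show that each insertion raises revenue minus overflow cost by at most $2A$.

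Consider a group $T$ of margin $\theta$. Let $c^*$ be its smallest capacity and $y=x(\theta,c^*)$. By monotonicity, the allocation on $T$ is $y\mathbf 1_T+e$ with $0\le e\le y\mathbf 1_T$.

Let $U\supseteq T$ be the set of types that take the one-item contract with parameters $(\theta,y,c^*)$. By (P1) and monotonicity, each type in $U\setminus T$ has quantity at least $y$ and was inserted before $T$.

**Step 2: Bound one insertion.** Since $\phi$ is convex, the cost of the insertion can only fall if we replace the previously inserted allocation by $y\mathbf 1_{U\setminus T}$. Put $g(S)=\theta\operatorname{vol}(y\mathbf 1_S)-\operatorname{cost}(y\mathbf 1_S)$, so that $g(U)\le A$. The insertion adds at most
$$\big[g(U)-g(U\setminus T)\big]+\big[\theta\operatorname{vol}(e)-\operatorname{cost}(y\mathbf 1_U+e)+\operatorname{cost}(y\mathbf 1_U)\big].$$

If $g(U\setminus T)\ge0$, the first bracket is at most $A$. Otherwise the average cost of $y\mathbf 1_{U\setminus T}$ exceeds $\theta$. Lemma 5 with $d=y\mathbf 1_T$ then shows that the first bracket is nonpositive.

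The second bracket vanishes if $\operatorname{vol}(y\mathbf 1_U)=0$. Otherwise, Lemma 5 with $d=e$ bounds it by
$$g(U)\,\frac{\operatorname{vol}(e)}{\operatorname{vol}(y\mathbf 1_U)}\le A .$$

**Step 3: Compute the contract.** The capped flat contracts can be evaluated directly. For one-item contracts, fix $\theta$, $c^*$ and an interval $(c^{l-1},c^l]$ for $y$, with $c^0=0$ and $c^l\le c^*$. On this interval $U$ is constant.

The number of clients who take the item is a sum of independent Bernoulli variables, so its distribution can be computed exactly. The gain is piecewise linear in $y$, with breakpoints among $D/1,\dots,D/n$. Its supremum is attained at a breakpoint or at the right endpoint, or is approached at the left endpoint. In the last case, if the supremum is positive, linear interpolation gives a rational $y$ that attains half of it. There are at most $KL^2$ cases. ∎

The instances of Theorem 1 have $c^L\le D$ and $\log n=O_\varepsilon(\log K)$. The exponent of $K$ in that theorem is therefore optimal for monotone contracts in this class.

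### 4.4 The Price of Resource Greediness

We now assume that prices are multiples of a common monetary unit. An instance has *resolution* $\kappa$ if $\alpha$, $M$ and all valuations are integers, $\alpha+M=\kappa$, and $c^L\le D$. Capacities and probabilities are otherwise arbitrary.

**Theorem 3 (Price of Resource Greediness).** Over instances of resolution $\kappa$ with $\mathrm{FB}>0$, the suprema of $\mathrm{OPT}/\mathrm{GR}$ and of $\mathrm{FB}/\mathrm{GR}$ both equal $(2+o(1))\ln\kappa$ as $\kappa\to\infty$.

The theorem follows from two propositions.

**Proposition 1.** For large $\kappa$, every instance of resolution $\kappa$ satisfies
$$\mathrm{FB}\le\big(2\ln\kappa+O((\ln\kappa)^{2/3})\big)\,\mathrm{GR}.$$

**Proposition 2.** For every large $\kappa$, some instance of resolution $\kappa$ satisfies $\mathrm{MON}\ge(2-o(1))\ln\kappa\cdot\mathrm{GR}>0$.

The proofs are in Appendices D and E. The upper bound uses a unit fee that grows exponentially with the quantity. One factor $\ln\kappa$ pays for the types who stop below their capacity, and the other for those who return everything. The lower bound makes both losses occur at once.

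## 5 Conclusion

Charging the penalty on realized supply makes the optimal repurchasing gain NP-hard to approximate within $K^{1-\varepsilon}$. When no capacity exceeds the target, a single item or a capped flat price nearly attains this limit among monotone contracts. With integer prices as well, resource greedy contracts lose a worst-case factor of $(2+o(1))\ln\kappa$.

Our hardness result concerns the realized penalty and does not apply to the expected-supply program of [4]. It also does not cover optimization over resource greedy contracts alone. Its instances use non-identical clients and exponentially small margins and probabilities. The approximability for identical clients, and for polynomially bounded numbers, remains open.

## References

1. Awerbuch, B., Azar, Y., Plotkin, S.: Throughput-competitive on-line routing. FOCS (1993)
2. Chawla, S., Rezvan, R., Teng, Y., Tzamos, C.: Pricing ordered items. STOC (2022). arXiv:2106.04704
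3. Cominetti, R., Correa, J., Rothvoß, T., San Martín, J.: Optimal selection of customers for a last-minute offer. Operations Research 58 (2010)
4. Deng, Z., Zheng, Y., Sheng, C., Qin, S.: Optimal repurchasing contract design for efficient utilization of computing resources. arXiv:2504.14823 (2025)
5. Devanur, N., Haghpanah, N., Psomas, C.-A.: Optimal multi-unit mechanisms with private demands. arXiv:1704.05027 (2017)
6. Epstein, B., Ma, W.: Selection and ordering policies for hiring pipelines via linear programming. arXiv:2210.04059 (2022)
7. Feige, U.: A threshold of ln n for approximating set cover. Journal of the ACM 45 (1998)
8. Fiat, A., Goldner, K., Karlin, A., Koutsoupias, E.: The FedEx problem. EC (2016)
9. Iyengar, G., Kumar, A.: Optimal procurement mechanisms for divisible goods with capacitated suppliers. Review of Economic Design 12 (2008)
10. Malakhov, A., Vohra, R.: An optimal auction for capacity constrained bidders: a network perspective. Economic Theory 39 (2009)
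11. Manurangsi, P.: Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581 (2017)
12. Myerson, R.: Optimal auction design. Mathematics of Operations Research 6 (1981)
13. Zhou, Y., Chakrabarty, D., Lukose, R.: Budget constrained bidding in keyword auctions and online knapsack problems. WINE (2008)
14. Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing 3 (2007)

## A Omitted Proof of Lemma 1

For (P1), let $x=x(\theta,c)$ and $x'=x(\theta',c')$, and suppose $x'<x$. Then each of the two items fits both types. Adding their IC inequalities gives $(\theta'-\theta)(x'-x)\ge0$, a contradiction.

For (P2), the order of the quantities follows from (P1). Put $t_0=0$. IR for $j=1$ and IC for $j>1$ give $t_j-t_{j-1}\le\theta_j(x_j-x_{j-1})$. Summing proves the bound on $t_j$. Exchanging the order of summation proves the weighted bound. ∎

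## B Omitted Proof of Lemma 2

We use two published results.

*Bounded-occurrence formulas* [7, Proposition 2.1.2]. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses.

*Linear-degree extractors* [14, Theorem 1.2]. Fix $\delta,\zeta\in(0,1)$. For all large $r$ there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^r\times[d]\to\{0,1\}^{s}$, with $d=O(r)$ and $s\ge\delta r/2$, that has the following property. If $W$ is uniform on a set of at least $2^{\delta r}$ strings and $Y$ is independent and uniform on $[d]$, then $\mathrm{Ext}(W,Y)$ is within total variation distance $\zeta$ of uniform. Truncating the output preserves this property.

**Step 1: A constant gap.** Take a formula with $N$ variables and $F=5N/3$ clauses. By taking disjoint copies, we may assume $F$ is large. Let $Z$ be its set of literals. A clause has seven satisfying assignments to its variables, each a set of three literals. Say that $\Lambda$ *covers* the clause if it contains one of them. A satisfying assignment of the formula has $N$ literals and covers every clause.

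Suppose instead that every assignment violates at least $\eta F$ clauses, and let $|\Lambda|\le N$. Let $b_0$ and $b_2$ count the variables with zero and two literals in $\Lambda$. Then $b_2\le b_0$.

**Case 1:** $b_0\ge\eta N/4$. At least $5b_0/3\ge\eta F/4$ clauses contain a variable with no literal in $\Lambda$. These clauses are uncovered.

**Case 2:** $b_0<\eta N/4$. Take an assignment that agrees with $\Lambda$ on every variable with exactly one literal in $\Lambda$. Among the clauses it violates, at most $5b_2<3\eta F/4$ contain a variable with two literals in $\Lambda$. The others are uncovered.

In both cases at least $\eta F/4$ clauses are uncovered.

**Step 2: Amplification.** Put $s=\lceil\log_2F\rceil$, $r=\lceil2s/\delta\rceil$ and $\zeta=\eta/9$, and truncate the extractor to $s$ output bits. Map $\{0,1\}^s$ onto the clauses.

Each string $j\in\{0,1\}^r$ gives a test on the $d$ clauses named by $\mathrm{Ext}(j,1),\dots,\mathrm{Ext}(j,d)$. Its sets $S_{j,a}$ are the $m=7^d$ unions of one satisfying assignment for each of these clauses. Thus $\Lambda$ passes the test exactly when it covers all $d$ clauses. Both $R=2^r\ge F$ and $m$ are polynomial in $F$.

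A satisfying assignment passes all tests. In the other case, since $2^s<2F$, at least an $\eta/8$ fraction of $\{0,1\}^s$ names uncovered clauses. If $\Lambda$ passed $2^{\delta r}$ or more tests, choose $W$ uniformly among them. Then $\mathrm{Ext}(W,Y)$ would never name an uncovered clause, which contradicts $\zeta<\eta/8$. ∎

## C Omitted Proof of Lemma 5

Let $Y_i=z(\gamma_i)\in\{0,y\}$, $Y=\sum_iY_i$ and $Y_{-i}=Y-Y_i$. Define
$$\mu_i=\frac1y\,\mathbb E\big[\phi(Y_{-i}+y)-\phi(Y_{-i})\big].$$

Fix $i$ and order the clients with $i$ last. Every partial sum $Y_{<j}$ is then at most $Y_{-i}$. By telescoping, independence and convexity,
$$\operatorname{cost}(z)=\sum_j\Pr[Y_j=y]\;\mathbb E\big[\phi(Y_{<j}+y)-\phi(Y_{<j})\big]\le\mu_i\operatorname{vol}(z).\tag{2}$$

Write $d_i=d(\gamma_i)$. Convexity also gives
$$\phi\Big(Y+\sum_id_i\Big)-\phi(Y)\ge\sum_i\big[\phi(Y+d_i)-\phi(Y)\big].$$

Condition on $\gamma_i$. If $\gamma_i\notin S$, then $Y=Y_{-i}$ and $d_i\in\{0,y\}$, so the $i$-th bracket has mean $\mu_id_i$. If $\gamma_i\in S$, then $Y=Y_{-i}+y$, and by convexity the mean is at least $\mu_id_i$. Take expectations, sum over $i$ and apply (2). ∎

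## D Omitted Proof of Proposition 1

Rescale quantities so that $D=1$. All capacities are then at most $1$, and all margins are integers at most $\kappa$. Put
$$\ell=\ln\kappa,\qquad\epsilon=\ell^{-1/3},\qquad\tau=\frac{\ell+2\ln(1/\epsilon)}{1-\epsilon}.$$

**Step 1: Choose the contracts.** For $b>0$, charge the fee $b(e^{\tau x}-1)/\tau$ for quantity $x$, so that the marginal fee is $be^{\tau x}$. Type $(\theta,c)$ supplies $\min\{c,y_b(\theta)\}$, where $y_b(\theta)=\tau^{-1}\ln(\theta/b)$ if $\theta>b$ and $y_b(\theta)=0$ otherwise.

The revenue $\operatorname{Rev}(b)$ is continuous in $b$ and vanishes for $b\ge\kappa$. Fix the least $b\ge\epsilon$ with $\operatorname{Rev}(b)\le\epsilon b$. Then either $b=\epsilon$ or $\operatorname{Rev}(b)=\epsilon b$.

For $q\in\{0,\dots,\kappa\}$, let $T_q$ be the contract with marginal fee $\max\{q,be^{\tau x}\}$, with ties going to the larger quantity. Types with $\theta\ge q$ supply $\min\{c,y_b(\theta)\}$, and the others supply nothing. So $T_q$ is resource greedy. Let $R_q$ be its revenue, and let $\bar R=\max_qR_q\ge\operatorname{Rev}(b)$.

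**Step 2: Bound the overflow.** Under $T_q$, let $\xi=\sum_i\mathbb E[e^{\tau x(\gamma_i)}-1]$. The fee for quantity $x$ is at least $b(e^{\tau x}-1)/\tau$, so $\xi\le\tau R_q/b$. No type supplies more than under $T_0$, so also $\xi\le\tau\operatorname{Rev}(b)/b\le\epsilon\tau$.

Independence gives $\mathbb Ee^{\tau X}\le e^\xi\le1+\xi e^\xi$. Convexity gives $(X-1)^+\le e^{-\tau}(e^{\tau X}-1)/\tau$. Therefore
$$M\,\mathbb E(X-1)^+\le\kappa e^{-\tau}\,\frac{\xi e^{\xi}}{\tau}\le\kappa e^{-(1-\epsilon)\tau}\,\frac{R_q}{b}=\frac{\epsilon^2R_q}{b}\le\epsilon R_q .$$
It follows that $\mathrm{GR}\ge(1-\epsilon)\bar R$.

**Step 3: Bound the surplus of high margins.** Put $q_0=b/\epsilon$. Either $q_0=1$, or $1<q_0\le\bar R/\epsilon^2$. Call a type with positive margin *small* if $c\le y_b(\theta)$, and *large* otherwise.

For $1\le q\le\theta$, a small type supplies all of $c$ under $T_q$ and pays a fee of at least $qc$. Hence
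$$\sum_i\mathbb E[c_i;\ \text{small},\ \theta_i\ge q]\le\bar R/q .$$
Summing over $q=1,\dots,\kappa$ gives $\sum_i\mathbb E[\theta_ic_i;\ \text{small}]\le(1+\ell)\bar R$.

Under $T_0$, a large type with $\theta\ge q_0$ pays $(\theta-b)/\tau\ge(1-\epsilon)\theta c/\tau$. Combining the two classes,
$$W:=\sum_i\mathbb E[\theta_ic_i;\ \theta_i\ge q_0]\le\Big(1+\ell+\frac{\tau}{1-\epsilon}\Big)\bar R .$$

**Step 4: Bound the first best.** For $q\in[0,M]$ we have $M(X-1)^+\ge q(X-1)$. Therefore
$$\mathrm{FB}\le q+\sum_i\mathbb E[(\theta_i-q)^+c_i].\tag{3}$$

If $q_0=1$, take $q=0$ in (3) to get $\mathrm{FB}\le W$.

If $1<q_0\le M$, take $q=q_0$ to get $\mathrm{FB}\le\bar R/\epsilon^2+W$.

Otherwise $M<q_0\le\bar R/\epsilon^2$. For each integer $j\ge1$, an uncapped unit fee of $M+j$ defines a resource greedy contract. Its overflow cost is at most $M\,\mathbb EX$, so its gain is at least $j\sum_i\mathbb E[c_i;\theta_i\ge M+j]$. Dividing by $j$ and summing over $j\le\kappa$ gives $\sum_i\mathbb E[(\theta_i-M)^+c_i]\le(1+\ell)\mathrm{GR}$. Taking $q=M$ in (3) yields $\mathrm{FB}\le\bar R/\epsilon^2+(1+\ell)\mathrm{GR}$.

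In every case,
$$\mathrm{FB}\le\frac{1+\ell+\tau/(1-\epsilon)+\epsilon^{-2}}{1-\epsilon}\,\mathrm{GR}=\big(2\ell+O(\ell^{2/3})\big)\mathrm{GR}.\qquad∎$$

## E Omitted Proof of Proposition 2

Put $\ell=\ln\kappa$, $M=\lceil\kappa/2\rceil$, $\alpha=\kappa-M$ and $D=1$. Let
$$k=\lfloor\ell^{1/3}\rfloor,\qquad H=\big\lfloor k^{-2}(\kappa/\ell^2)^{1/(k+1)}\big\rfloor,\qquad\pi=\frac1{k^2H}.$$
Then $\ln H=(1-o(1))\ell/k$ and $\pi^{k+1}\ge\ell^2/\kappa$.

The main client has margin $\theta\in\{1,\dots,M\}$, with $\Pr[\theta\ge j]=1/j$. When her margin is $j$, her capacity is $c(j)$. Choose $c(\cdot)$ strictly decreasing, with
$$c(j)\in\Big[1-\frac1k,\,1\Big]\ \text{ for } j\le H,\qquad c(j)\in\Big[\frac1{k+1},\,\frac1k\Big]\ \text{ for } j>H .$$
There are $k+1$ further clients, all of margin $H$. Each has capacity $1/2$ with probability $\pi$, and capacity $0$ otherwise.

**A monotone contract.** Offer the items $(c(j),\,j\,c(j))$ for $j=1,\dots,M$. A main client of margin $j$ fits only the items with index at least $j$, so she takes item $j$. The other clients fit only items with index above $H$, and decline them. There is no overflow. Since $\Pr[\theta=j]\ge1/(j(j+1))$,
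$$\mathrm{MON}\ge\sum_{j=1}^M\frac{c(j)}{j+1}\ge\Big(1-\frac1k\Big)(\ln H-1)+\frac{\ln(M/H)-2}{k+1}=(2-o(1))\frac{\ell}{k}.$$

**Resource greedy contracts.** Such a contract has $x(\theta,c)=\min\{c,y(\theta)\}$, and $y$ is nondecreasing by (P1).

**Case 1:** $y(H)>1/k$. With probability $\pi^{k+1}$, each of the $k+1$ further clients supplies more than $1/k$. The overflow cost is thus at least $M\pi^{k+1}/k\ge\ell^2/(2k)$. By IR, the revenue is at most $1+\ell+(k+1)\pi H\le\ell+2$. The gain is negative for large $\kappa$.

**Case 2:** $y(H)\le1/k$. Let $\hat y(j)=\min\{y(j),1/k\}$ and $\hat y(0)=0$. Fix $j$. For every $i\le j$, type $(i,c(j))$ supplies $\min\{c(j),\hat y(i)\}$. The increments of this sequence are at most those of $\hat y$. Applying (P2) to these types gives
$$t(j,c(j))\le\sum_{i\le j}i\,\big(\hat y(i)-\hat y(i-1)\big).$$
Since $i\Pr[\theta\ge i]=1$, the main client yields revenue at most $\hat y(M)\le1/k$. By IR, the others yield at most $(k+1)\pi H/k=(k+1)/k^3$.

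Hence $\mathrm{GR}\le(1+o(1))/k$. A capped flat contract shows that $\mathrm{GR}>0$, and the proposition follows. ∎
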